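# Learning Nonparametric Measurement Models from Doubly Logarithmically Many Binary Indicators

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous latent variables are often measured by a few binary indicators whose response functions are unknown. Such data do not identify the model exactly, so the question is how many indicators a given accuracy requires. We show that for generic analytic response functions the answer is doubly logarithmic. Suppose each latent has $O(\log\log(1/\gamma))$ pure indicators, hidden among others that have several parents or dependent errors, and suppose no effect is weaker than $\gamma$. We give an algorithm that, from $\gamma^{-O(1)}\log p$ observations of $p$ indicators, finds the number of latents, the parents of every indicator and the dependent errors. No form is assumed for the relations among the latents. If the latents have analytic densities and a sparse causal graph, the algorithm also recovers that graph up to Markov equivalence. The number of indicators is optimal up to a constant factor, even with unlimited data.

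## 1 Introduction

Much of what is recorded about people and organisms is a list of yes-or-no answers. A pupil solves an exercise or fails it; a patient reports a symptom or does not; a marker is detected or missed. The quantities that theories are about, such as ability, depression or exposure, are continuous and unrecorded. The function that turns such a quantity into the probability of a "yes" is unknown, and the list of answers is short. Can it reveal what the quantities are and how they influence one another?

Silva, Scheines, Glymour and Spirtes (2003) showed that when indicators are continuous and linear in the latents, three pure indicators per latent suffice to discover the latents, however these are related. They left two problems open. One was discrete indicators. The other was a consistent search for causal relations among continuous latents without linearity.

Later work relaxes linearity for continuous indicators. Li et al. (2026) use the rank of a Hessian, assuming conditional scores that are affine in the latents. Prashant et al. (2025) use the rank of a Jacobian, assuming a low-dimensional sufficient statistic for the latents. Ying et al. (2025) derive a necessary tetrad-like constraint from completeness conditions. Other methods allow discrete indicators but take the latents to be discrete too (Chen et al., 2024; Lee and Gu, 2025).

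Binary indicators of continuous latents face a basic obstacle: finitely many probabilities cannot determine unknown functions. Exact identification fails even when the link function is known (Haberman, 2005; Cui and Xu, 2026). One can only ask how fast the ambiguity shrinks with the number $n$ of indicators. For one latent and unknown response functions, Douglas (2001) and He (2024) prove that it vanishes, without a rate. The best rate we know of is $\exp(-c\log^2 n)$, proved by Cui and Xu (2026) for a known link, a known number of latents and independent errors.

We show that for generic unknown analytic response functions, with $n$ pure indicators per latent, the ambiguity lies between $\exp(-C2^n)$ and $\exp(-2^{cn})$. This holds with impure indicators present and the number of latents unknown, and an explicit algorithm attains it with polynomially many observations. The main result is Theorem 5, and Theorem 2 is the matching lower bound. Together they answer both questions of Silva et al. for bounded latents and generic analytic models. Our bound is generic while that of Cui and Xu is uniform, so neither contains the other. Theorem 2 shows that genericity cannot be dropped.

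The key fact is that subset products of $O(\log D)$ random power series reproduce the first $D$ monomials, with coefficients of size only $e^{o(D)}$. A few bits therefore give a nearly unbiased estimate of any analytic function of a latent.

Several ingredients have precedents. Allman, Matias and Rhodes (2009) showed that $2\lceil\log_2 k\rceil+1$ bits generically identify $k$ latent classes, and our first construction follows their Vandermonde argument. Subset products are studied for finite mixtures by Gordon and Schulman (2021), and smoothed conditioning bounds by Bhaskara et al. (2014). Statistics with a prescribed conditional mean are the bridge functions of Miao et al. (2018); approximate versions appear in Dhaene and Weidner (2023). We chain them in the manner of observable operators (Jaeger, 2000).

## 2 The Set-Up

The procedure first estimates the moments of the probabilities $P(X_i=1\mid L)$, as though these were observed. It then finds structure by regressing them on one another. Proofs not given in the text are in the Appendix.

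### 2.1 Definitions

Let $X_1,\dots,X_p\in\{0,1\}$ be the indicators, and write $X^S=\prod_{i\in S}X_i$. A *statistic on* $A$ is a function $g$ of $X_A$. It has a unique expansion $g=\sum_{S\subseteq A}g_SX^S$, and we put $|g|_1=\sum|g_S|$. Its *true score* is $Tg=\mathbb E[g\mid L]$. For a power series $F=\sum c_\alpha z^\alpha$ put $\|F\|=\sum|c_\alpha|$, so that $\|FG\|\le\|F\|\,\|G\|$.

Fix $r\in(0,1)$, $K\ge2$ and integers $d\ge1$, $\Delta\ge0$ and $q\ge d+1$.

**Definition 1 (Analytic measurement model)** *The latent vector $L=(L_1,\dots,L_k)$ has an arbitrary distribution on $[-r,r]^k$. Each indicator $i$ has a set $\mathrm{pa}(i)$ of between $1$ and $d$ latent parents. There is an impurity graph $H$ on the indicators, of maximum degree at most $\Delta$, and:*

1. *$X_A$ and $X_B$ are independent given $L$ whenever $A$ and $B$ are disjoint and no edge of $H$ joins them;*
2. *for $|S|\in\{1,2\}$ we have $TX^S=F_S(L)$, where $F_S$ is a power series in the parents of $S$, with $\|F_S\|\le K$ and values in $[0,1]$ on the cube.*

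We call $F_i$ the *response function* of $i$ and write $T_i=F_i(L)$. Shared error terms and direct effects between indicators produce edges of $H$. Functions analytic near a closed interval take the required form after a conformal change of the latent scale.

**Definition 2 (Purification)** *A purification is a set $\mathcal P$ of single-parent indicators that contains no edge of $H$. Its members with parent $l$ form the set $\mathcal P_l$.*

An integer $b\ge1$ sets the resolution. Throughout,
$$D=8^b,\qquad m=4b+1,\qquad R=\exp(D^{3/4}),\qquad h=4(\Delta+1)dq^2 .$$

**Definition 3 (Rich model)** *A set $B\subseteq\mathcal P_l$ of $m$ indicators is a spanning block if, for every $0\le t<D$, some statistic $g$ on $B$ satisfies $|g|_1\le R$ and $Tg\equiv z_l^t \pmod{z_l^D}$ as power series. A model is $b$-rich if it has a purification in which every $\mathcal P_l$ still contains a spanning block after any $hm$ indicators are deleted.*

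Constants $c,C>0$ may change from line to line. They depend only on $r,K,d,\Delta,q$ and the number $\sigma$ below, never on $k$ or $p$.

### 2.2 Assumptions

Richness takes the place of generic linear coefficients. It holds after a small random perturbation of any response functions.

**Theorem 1** *Let a purification have at least $n$ indicators per latent, with response functions*
$$F_i(z)=\bar F_i(z)+\sigma\sum_{t\ge0}\frac{\xi_{it}}{(t+1)^2}\,z^t .$$
*Here $\sigma>0$, the $\bar F_i$ are arbitrary with $\|\bar F_i\|\le K-2\sigma$, and the $\xi_{it}$ are independent and uniform on $[-1,1]$. If $b\ge C$ and $n\ge 2hm$, the model is $b$-rich with probability at least $1-k\exp(-\lfloor n/m\rfloor D^{1/27})$.*

Richness concerns only the pure response functions. The latent distribution and the other indicators may be chosen adversarially afterwards. The algorithm is not told the purification.

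To recover the measurement model we also assume, for a margin $\gamma\in(0,1/2]$:

- **(F1)** Every single-parent indicator has $|F_i'|\ge1/K$ on $[-r,r]$.
- **(F2)** $\mathbb E\operatorname{Var}(T_j\mid L_\Lambda)\ge\gamma^2$ whenever $|\Lambda|\le d$ and $\mathrm{pa}(j)\not\subseteq\Lambda$.
- **(F3)** If $i\ne j$ do not have the same single parent, then $\mathbb E\operatorname{Var}(T_i\mid T_j)$ or $\mathbb E\operatorname{Var}(T_j\mid T_i)$ is at least $\gamma^2$.
- **(F4)** $\mathbb E[\operatorname{Cov}(X_i,X_j\mid L)^2]\ge\gamma^2$ for every edge $ij$ of $H$.

Conditions (F2)–(F4) are quantitative forms of faithfulness. One further assumption is used only to recover the relations among the latents.

- **(F5)** The law of $L$ is Markov to a DAG of maximum degree at most $q-2$. Every set of at most $q$ latents has a density that is at least $1/K$ on the cube and extends holomorphically, bounded by $K$, to the points whose coordinates are within $1/K$ of $[-r,r]$. If $l$ and $l'$ are d-connected given $\Lambda$, with $|\Lambda|\le q-2$, then the conditional densities of $L_l$ satisfy
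$$\mathbb E\int_{-r}^r\big(f(z\mid L_\Lambda,L_{l'})-f(z\mid L_\Lambda)\big)^2dz\ge\gamma^2 .$$

## 3 Equivalence classes

A latent can be known only up to a monotone change of scale. We therefore measure it by the true score of one of its single-parent indicators, called its *anchor*. The *measurement pattern* of a model consists of $k$, the parent sets and $H$, up to renaming the latents. It determines all purifications.

A short list of indicators always leaves some patterns and latent graphs indistinguishable.

**Theorem 2** *Let $d\ge2$ and $q\ge3$. Take two independent uniform latents and an empty $H$. Give each latent $n$ single-parent indicators that satisfy (F1) and have response functions with values in $[1/K,1-1/K]$. For each latent, consider the span of the subset products of its response functions, and let $\nu\le2^n$ be the larger of the two dimensions. Then two other models generate exactly the same distribution of $X$:*

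1. *one with the same response functions, in which $L_1\to L_2$;*
2. *one with the same latent distribution, in which an indicator has two parents.*

*All three satisfy Definition 1 and (F1)–(F5) with $\gamma=e^{-C\nu}$, after $K$ is enlarged to a constant depending on $r$ and $K$.*

Thus margin $\gamma$ requires $n\ge\log_2\log(1/\gamma)-O(1)$, whatever the sample size and however favorable the response functions. If the indicators of each latent share one response function, then $\nu\le n+1$, and $n$ must be of order at least $\log(1/\gamma)$.

## 4 An algorithm for learning patterns and latent graphs

### 4.1 Moments of true scores

If an indicator could be administered twice with independent errors, the product of the two answers would estimate $\mathbb E T_i^2$. The subroutine Moment builds such repetitions out of other indicators.

Its input is a sequence $S_1,\dots,S_t$ of sets of size one or two, whose union $J$ has at most $q$ elements. Its target is $\mathbb E[F_{S_1}\cdots F_{S_t}]$. Put $s=dqm$. Suppose each $\mathbb EX^S$ with $|S|\le2s+2$ has been estimated within $\tau$, and let $\hat{\mathbb E}$ be the linear extension of these estimates. Put
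$$\eta=2(RK^m)^{dq}r^D,\qquad \Gamma=R^{dq}K^t,\qquad \delta=2K^t\eta+2\Gamma\tau .$$

1. Call a nonempty set $A$, disjoint from $J$ and of size at most $s$, *accepted* if the following holds. There are a set $E$ of at most $(\Delta+1)(s+q)$ indicators and statistics $g_0=1,g_1,\dots,g_t$ on $A$, with $|g_u|_1\le\Gamma$, such that
$$\big|\hat{\mathbb E}[(g_u-X^{S_u}g_{u-1})X^B]\big|\le\delta \tag{1}$$
for all $1\le u\le t$ and all $B$ disjoint from $E$ with $|B|\le s$. For given $A$ and $E$ this is a linear program. Take any solution, and let the *value* of $A$ be $\hat{\mathbb E}g_t$.
2. Greedily choose $2q\Delta+1$ disjoint accepted sets, and return the median of their values.

Condition (1) says that $g_u$ behaves like $g_{u-1}$ multiplied by a fresh copy of $X^{S_u}$. The set $E$ excuses indicators whose errors depend on $A$ or $J$. The median discounts sets $A$ whose errors depend on $J$.

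**Theorem 3** *In a $b$-rich model, Moment finds the required sets, and its error is at most*
$$\exp\big(C(D^{3/4}+t)\big)\,(r^D+\tau).$$

This theorem needs none of (F1)–(F5).

### 4.2 Clustering, impurities and latent structure

For a set $I$ of at most $q-1$ indicators and a power $a\le t$, let $\mathrm{Fit}(T_j^a\mid I)$ be the minimum of the estimated value of $\mathbb E(T_j^a-Q(T_I))^2$. The minimum is over polynomials $Q$ of degree at most $t$ with $\|Q\|\le C_1^t$. The estimate is obtained by expanding the square and calling Moment. The parameters $C_1$, $t_0\le t=O(\log(1/\gamma))$ and $\theta=\gamma^{O(1)}$ are fixed in the Appendix.

1. Join $i\ne j$ if $\mathrm{Fit}(T_i\mid j)$ and $\mathrm{Fit}(T_j\mid i)$ are both below $\gamma^2/2$. Create a latent for each connected component with at least two members, and choose an anchor in it. Write $I_\Lambda$ for the anchors of a set $\Lambda$ of latents.
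2. Let $\mathrm{pa}(j)$ be the smallest $\Lambda$, of size at most $d$, with $\mathrm{Fit}(T_j\mid I_\Lambda)<\gamma^2/2$.
3. Put $ij$ in $H$ if the estimate of $\mathbb E(F_{\{i,j\}}-F_iF_j)^2$ exceeds $\gamma^2/2$.
4. Run the PC algorithm (Spirtes et al., 2000) with the orientation rules of Meek (1995). Let $i$ be the anchor of $l$. Declare $l$ and $l'$ independent given $\Lambda$ if
$$\mathrm{Fit}(T_i^a\mid I_\Lambda)-\mathrm{Fit}(T_i^a\mid I_{\Lambda\cup\{l'\}})<\theta/2\qquad\text{for } a=1,\dots,t_0 .$$

**Theorem 4** *Let $D\ge C\log(1/\gamma)$ and $\tau\le\gamma^C\exp(-CD^{3/4})$. In a $b$-rich model satisfying (F1)–(F4), steps 1–3 return the measurement pattern. The polynomials $Q_j$ found in step 2 satisfy $\mathbb E\big(T_j-Q_j(T_{I_{\mathrm{pa}(j)}})\big)^2\le\gamma^2$. If (F5) also holds, step 4 returns the Markov equivalence class of the latent DAG.*

The algorithm sees only the distribution of $X$. Taking $\tau=0$ therefore gives the following.

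**Corollary 1** *If two $b$-rich models generate the same distribution, their true-score moments of degree $t$ in at most $q$ indicators differ by at most $2\exp(C(D^{3/4}+t))r^D$. If both satisfy (F1)–(F5) with $\gamma=e^{-D/C}$, they have the same pattern and Markov equivalent latent graphs.*

With $n\ge C$ pure indicators per latent, Theorem 1 allows $D\ge2^{cn}$. This gives the doubly exponential rate stated in the introduction.

## 5 Complexity

**Theorem 5** *For each $\gamma\le1/16$ there is an integer $m=O(\log\log(1/\gamma))$ with the following property. Let every latent have $n\ge2hm$ pure indicators drawn as in Theorem 1. Except with probability $k\exp(-\lfloor n/m\rfloor(\log(1/\gamma))^{1/27})$ over this draw, the following holds for every latent distribution and every choice of further indicators satisfying Definition 1 and (F1)–(F4).*

*Given $\beta\in(0,1)$ and $N\ge\gamma^{-C}\log(p/\beta)$ independent observations, with probability at least $1-\beta$ the algorithm returns the measurement pattern, and the response functions to $L^2$ error $\gamma$. Under (F5) it also returns the Markov equivalence class of the latent DAG. Its running time is $Np^{O(m)}$.*

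*Proof.* Take the least $b$ allowed by Theorems 1 and 4. Then $D=O(\log(1/\gamma))$ and $m=O(\log\log(1/\gamma))$, and Theorem 4 applies with some $\tau=\gamma^{O(1)}$. There are at most $(p+1)^{2s+2}$ expectations $\mathbb EX^S$ to estimate, so Hoeffding's inequality gives the sample size.

There are $p^{O(m)}$ calls to Moment, and each solves $p^{O(m)}$ linear programs of size $p^{O(m)}$. Each Fit is a quadratic program whose matrix has dimension $t^{O(1)}$ and is an estimated Gram matrix. Adding to its diagonal the dimension times the entrywise error bound makes the program convex. This multiplies the error by only $t^{O(1)}$. ∎

For a fixed margin the time is polynomial in the numbers of indicators and latents. No maximum clique or largest purification has to be found.

Theorem 3 also gives nearly parametric estimates. Choose $D$ of order $\log N$ with $r^D\le N^{-1/2}$. If $p$ is at most polynomial in $N$, then $O(\log\log N)$ pure indicators per latent give every fixed true-score moment at rate $N^{-1/2+o(1)}$. An example is the reliability of a single item.

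## 6 Comparison with logistic factor analysis

We have not run simulations, and the constants above are far too large for practice. One may also ask whether the doubly exponential rate is an artifact of the perturbation in Theorem 1, which says nothing about exactly logistic indicators. That is the model Silva et al. proposed as a starting point for discrete data (Bartholomew and Knott, 1999). A separate argument shows that its slopes are identified at a doubly exponential rate too.

**Theorem 6** *Let $X_0,\dots,X_n$, with $n\ge3$, be independent given one nonconstant latent $L\in[-r,r]$. Let $P(X_i=1\mid L)=1/(1+e^{-a_iL-b_i})$ with $a_i\in[1/K,K]$. Suppose that the subset sums of $a_1,\dots,a_n$ are distinct, and that $\operatorname{dist}(ja_2/a_1,\mathbb Z)\ge\kappa/j^2$ for all integers $j\ge1$. If any other model of this form, with slopes $\tilde a_i\in[1/K,K]$, generates the same distribution, then*
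$$\Big|\frac{\tilde a_j}{a_j}-\frac{\tilde a_1}{a_1}\Big|\le\frac{C}{\kappa}\exp(-c\,2^n/n)\qquad(1\le j\le n).$$

The two conditions hold, for some $\kappa>0$, for almost all slopes. They are not imposed on the competing model. In this case the theorem improves the bound $\exp(-c\log^2n)$ of Cui and Xu (2026). Their bound also covers all slopes, other links, several latents and sub-Gaussian tails.

## 7 Future Work

Our results assume bounded latents and analytic response functions. We do not know the right number of indicators for unbounded latents, or for exactly probit indicators. Corollary 1 compares rich models with each other, and it is open whether a rich model is as well identified against every analytic competitor. The constant factor between Theorems 2 and 5 is also open. Finally, one would like to remove $m$ from the exponent of the running time, and to turn Moment into a regularized estimator that works on real questionnaires.

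## Appendix: Proofs

### A.1 Theorem 1

We use two classical inequalities for polynomials of degree at most $\kappa$.

- *Bernstein.* In one variable, $|P(x)|\le|x+\sqrt{x^2-1}|^\kappa\max_{[-1,1]}|P|$ for complex $x$, taking the root that gives the larger modulus.
- *Brudnyi and Ganzburg (1973).* If $P$ is real, $V\subset\mathbb R^\nu$ is a convex body, and $E\subseteq V$ has relative measure $\lambda>0$, then $\sup_V|P|\le(4\nu/\lambda)^\kappa\sup_E|P|$.

**Lemma 1** *Let $P$ be a real polynomial of degree at most $\kappa$, where $\kappa\ge1$, and let $y$ be uniform on $[-1,1]^\nu$. Let $y^*\in\mathbb C^\nu$ have coordinates of modulus at most $W$, where $W\ge1$. With probability at least $1-\lambda$,*
$$|P(y)|\ge|P(y^*)|\,(\lambda/40\nu W)^\kappa .$$

*Proof.* Let $Z$ be the maximum of $|P|$ on the cube. Bernstein's inequality along lines through the origin gives $|P|\le(4W)^\kappa Z$ on $[-2W,2W]^\nu$. Apply it again to $x\mapsto P(\operatorname{Re}y^*+x\operatorname{Im}y^*)$ at $x=\mathrm i$. This gives $|P(y^*)|\le(10W)^\kappa Z$. By the second inequality, the set where $|P|<Z(\lambda/4\nu)^\kappa$ has relative measure at most $\lambda$. ∎

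**Lemma 2** *For $b\ge C$, a fixed set of $m$ indicators in $\mathcal P_l$ is a spanning block with probability at least $1-\exp(-D^{1/24})$.*

*Proof.* Identify power series modulo $z^D$ with vectors in $\mathbb R^D$. Put $w=2^b=D^{1/3}$ and $\ell=D^{1/24}$. Name the $m$ response functions
$$U_0,\dots,U_{3b-1},\qquad V_0,\dots,V_{b-1},\qquad V,$$
and write $U_S$ and $V_S$ for subset products. Every product of distinct functions has Euclidean norm at most $K^m\le e^{Cb}$.

We apply Lemma 1 to the variables $\xi_{it}$ with $t<D$, taking $\lambda=e^{-\ell}/2$. The points $y^*$ below correspond to series with coefficients of modulus at most $D$. So $W\le CD^3$ and $\nu\le mD$, and the factor in Lemma 1 is at least $e^{-C\ell\kappa}$.

*Step 1: all but $w$ directions.* Let $M$ be the $D\times D$ matrix with columns $U_S$. Its determinant is a polynomial of degree at most $3bD$. At $U_i=z^{2^i}$ the matrix is a permutation matrix. Hence $|\det M|\ge e^{-Cb\ell D}$ with probability at least $1-\lambda$.

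All singular values of $M$ are at most $e^{Cb}$. So the $(w+1)$-th smallest is at least $e^{-Cb\ell D/w}$. Let $O$ be the $w\times D$ matrix whose rows are orthonormal left singular vectors for the $w$ smallest singular values. Then
$$Oy=0\ \Longrightarrow\ y=M\alpha\ \text{ for some }\alpha\text{ with }\|\alpha\|_2\le e^{Cb\ell D^{2/3}}\|y\|_2 . \tag{2}$$

*Step 2: the remaining directions.* Condition on the $U_i$, which fixes $O$. Let $M'$ be the $D\times2w$ matrix with columns $V_S$ and $VV_S$. We first find a complex point at which $OM'$ has a minor that is not too small.

For a $D$-th root of unity $\omega$ put $k_\omega=\sum_{t<D}\omega^tz^t$. The $w\times D$ matrix with columns $Ok_\omega$ has orthogonal rows of norm $\sqrt D$. By the Cauchy–Binet formula, the squared moduli of its maximal minors sum to $D^w$. There are at most $D^w$ such minors. So there are distinct $\omega_1,\dots,\omega_w$ with $|\det[Ok_{\omega_a}]_a|\ge1$.

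Take $V_i=z^{2^i}$ and $V=\sum_ak_{\omega_a}$. The resulting matrix $M'_*$ has columns $z^j$ and $z^jV$ for $0\le j<w$. Modulo $z^D$,
$$\sum_a\omega_a^{-j}k_{\omega_a}=z^jV+\sum_{t<j}\Big(\sum_a\omega_a^{t-j}\Big)z^t .$$
Thus $[k_{\omega_a}]_a\,\Omega=M'_*Y$. Here $\Omega=(\omega_a^{-j})_{a,j}$ is a Vandermonde matrix, and $Y$ is a $2w\times w$ matrix with entries of modulus at most $w$.

Distinct $D$-th roots of unity are at least $1/D$ apart, so $|\det(OM'_*Y)|\ge|\det\Omega|\ge D^{-w^2}$. Expand this determinant by Cauchy–Binet. There are at most $4^w$ terms, and each minor of $Y$ is at most $w^{2w}$. Hence some $w\times w$ minor of $OM'_*$ has modulus at least $e^{-Cbw^2}$.

The corresponding minor of $OM'$ is a real polynomial of degree at most $w(b+1)$ in the coefficients of $V$ and the $V_i$. Since $\ell\le w$, Lemma 1 shows that its modulus is at least $e^{-Cbw^2}$ with probability at least $1-\lambda$. The singular values of this submatrix are at most $e^{Cb}$, so the smallest is at least $e^{-Cbw^2}$. Therefore every $x\in\mathbb R^w$ equals $OM'\alpha'$ for some $\alpha'$ with $\|\alpha'\|_2\le e^{CbD^{2/3}}\|x\|_2$.

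*Step 3.* Given $t<D$, choose $\alpha'$ with $OM'\alpha'=Oz^t$. Apply (2) to $y=z^t-M'\alpha'$. Then $z^t=M\alpha+M'\alpha'$, and
$$\|\alpha\|_1+\|\alpha'\|_1\le\exp(Cb\,D^{17/24})\le R$$
for large $b$. The indicators of a purification are mutually independent given $L$. So each column of $M$ or $M'$ is the true score of a monomial $X^S$, and these coefficients define the required statistic. ∎

To finish the proof of Theorem 1, put $u=\lfloor n/m\rfloor\ge2h$ and keep $um$ indicators of $\mathcal P_l$. After a given deletion of at most $hm$ of them, at least $u/2$ disjoint sets of size $m$ remain. These fail to be spanning independently. There are at most $2^{um}$ deletions. So richness fails at $l$ with probability at most
$$2^{um}\exp(-uD^{1/24}/2)\le\exp(-uD^{1/27})$$
for large $b$. Sum over $l$. ∎

### A.2 Theorem 2

For $l=1,2$, choose a polynomial $u_l$ of degree at most $\nu$ with $\|u_l\|=1/K$ that is orthogonal in $L^2[-r,r]$ to all subset products for latent $l$. These include the empty product, so $u_l$ has mean zero. Expanding in Legendre polynomials gives $\|u_l\|\le C^\nu\|u_l\|_{L^2}$. Hence $\int u_l^2\ge e^{-C\nu}$.

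For the first model, use the latent density $(2r)^{-2}(1+u_1(z_1)u_2(z_2))$. For the second, add $u_2(z_2)$ to the response function of one indicator $j$ of $L_1$. In both cases the change in each $\mathbb EX^S$ is zero or contains as a factor the integral of $u_2$ against a subset product. So the distribution of $X$ is unchanged.

In the first model, the quantity in (F5) equals $(2r)^{-3}\int u_1^2\int u_2^2\ge e^{-C\nu}$. In the second, $\mathbb E\operatorname{Var}(T_j\mid L_1)=\operatorname{Var}u_2(L_2)\ge e^{-C\nu}$. This gives (F2) for $j$ with $\Lambda=\{1\}$, and (F3) for $j$ against the other indicators of $L_1$. All other required margins are bounded below by a constant, by (F1) and because the conditional densities are bounded below. ∎

### A.3 Theorem 3

**Lemma 3** *In a $b$-rich model, let $\Lambda$ be a nonempty set of at most $dq$ latents, and let $E_0$ be a set of at most $hm$ indicators. There is a nonempty set $A$, disjoint from $E_0$ and of size at most $s$, with the following property. Every power series $F$ in $z_\Lambda$ has a statistic $g$ on $A$ with*
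$$|g|_1\le R^{dq}\|F\|,\qquad |Tg-F(L)|\le\eta\|F\| .$$

*Proof.* Let $A$ be the union of spanning blocks outside $E_0$, one for each $l\in\Lambda$. Let $g_{l,t}$ be their statistics. For $F=\sum c_\alpha z^\alpha$ put $g=\sum c_\alpha\prod_lg_{l,\alpha_l}$, summing over the $\alpha$ whose exponents are all below $D$. The bound on $|g|_1$ is immediate.

By conditional independence, $Tg=\sum c_\alpha\prod_lTg_{l,\alpha_l}$. This series has norm at most $(RK^m)^{dq}\|F\|$. Every monomial of $Tg-F$ has some exponent at least $D$. So on the cube $|Tg-F|\le r^D\|Tg-F\|\le\eta\|F\|$. ∎

Write $\bar A$ for a set $A$ together with its neighbors in $H$, and let $\Lambda$ be the set of parents of $J$. Each statistic in (1) has $|\cdot|_1\le2\Gamma$, so its estimation error is at most $2\Gamma\tau$. The choice of $h$ ensures that both sets $E_0$ below have at most $hm$ elements.

*Enough sets are accepted.* Suppose at most $2q\Delta$ sets have been chosen. Let $E_0$ be their union together with $\bar J$, and take $A$ from Lemma 3. Let $g_u$ be its statistic for $F_{S_1}\cdots F_{S_u}$, a series of norm at most $K^t$. Take $E=\overline{A\cup J}$.

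No edge joins $A$ to $J$, and none joins $A\cup J$ to a set $B$ outside $E$. Hence
$$\mathbb E[(g_u-X^{S_u}g_{u-1})X^B]=\mathbb E[(Tg_u-F_{S_u}Tg_{u-1})\,TX^B].$$
The right side has modulus at most $2K^t\eta$, because $F_{S_u}$ and $TX^B$ lie in $[0,1]$. So $A$ is accepted.

*Accepted sets not adjacent to $J$ are accurate.* Let $A$ be such a set, with its $E$ and $g_u$. Put
$$v_u=Tg_u-F_{S_u}Tg_{u-1},\qquad W_u=F_{S_{u+1}}\cdots F_{S_t}.$$
Then $v_u=T(g_u-X^{S_u}g_{u-1})$ and $|v_u|\le2\Gamma$. By telescoping,
$$Tg_t-F_{S_1}\cdots F_{S_t}=\sum_{u=1}^tv_uW_u .$$

Apply Lemma 3 with $E_0=E\cup\overline{A\cup J}$. It gives statistics $w_u$ with $|w_u|_1\le\Gamma$ and $|Tw_u-W_u|\le K^t\eta$. Every monomial of $w_u$ is one of the $X^B$ tested in (1), and is independent of $X_{A\cup J}$ given $L$. So
$$|\mathbb E[v_uTw_u]|=|\mathbb E[(g_u-X^{S_u}g_{u-1})w_u]|\le\Gamma(\delta+2\Gamma\tau).$$
It follows that
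$$|\mathbb E[v_uW_u]|\le\Gamma(\delta+2\Gamma\tau)+2\Gamma K^t\eta\le4\Gamma^2(\eta+\tau).$$
Also $|\hat{\mathbb E}g_t-\mathbb Eg_t|\le\Gamma\tau$. The value of $A$ is therefore within $5t\Gamma^2(\eta+\tau)$ of the target.

The set $J$ has at most $q\Delta$ neighbors, so a majority of the $2q\Delta+1$ disjoint sets are not adjacent to it. The median thus obeys the same bound. Substituting $\Gamma$ and $\eta$, with $m=O(\log D)$, proves the theorem. ∎

### A.4 Theorem 4

Fix a constant $\rho\le\min(1-r,1/K)$ so small that, by Cauchy's estimates, the densities in (F5) have modulus at least $1/(2K)$ when all coordinates are within $\rho$ of $[-r,r]$. Call a function of at most $q$ latents *tame* if it extends holomorphically to that region with modulus at most $4K^2$. Every response function is tame.

**Lemma 4** *Assume (F1). Let $G$ be a tame function of $z_\Lambda$, and let $I$ contain one single-parent indicator for each member of $\Lambda$. For every $t\ge1$ there is a polynomial $Q$ of degree at most $t$, with $\|Q\|\le C_1^t$, such that $|G-Q((F_i)_{i\in I})|\le Ce^{-ct}$ on the cube. The constant $C_1\ge1$ depends only on $r,K,q$.*

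*Proof.* For $i\in I$, the image $F_i([-r,r])$ is a subinterval of $[0,1]$ of length at least $2r/K$. The second derivative of $F_i$ is bounded near $[-r,r]$, and $|F_i'|\ge1/K$ on it. So $F_i^{-1}$ extends holomorphically to a disc of constant radius around each point of the image, with values within $\rho$ of $[-r,r]$. These extensions agree on overlaps because they agree on the real interval.

Hence $G$, as a function of the true scores, is bounded and holomorphic on a product of Bernstein ellipses of constant parameter. Its tensor Chebyshev coefficients are at most $Ce^{-c|\alpha|}$. Truncate at total degree $t$. A Chebyshev polynomial of degree $j$ on one of these intervals has norm at most $C^j$, which gives the bound on $\|Q\|$. ∎

Suppose all moments of degree at most $2t$ are estimated within $\varepsilon$. Then each estimated value of $\mathbb E(Y-Q(T_I))^2$, for $Y=T_j^a$, is off by at most $\varepsilon'=(1+C_1^t)^2\varepsilon$. Writing $\mathrm{Res}(Y\mid I)=\mathbb E\operatorname{Var}(Y\mid T_I)$, the true value is
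$$\mathrm{Res}(Y\mid I)+\mathbb E\big(\mathbb E[Y\mid T_I]-Q(T_I)\big)^2 .$$
So we always have
$$\mathrm{Fit}(Y\mid I)\ge\mathrm{Res}(Y\mid I)-\varepsilon'. \tag{3}$$
If $I$ and $\Lambda$ are as in Lemma 4, then $T_I$ and $L_\Lambda$ determine each other. If in addition $\mathbb E[Y\mid L_\Lambda]$ is tame, then
$$\mathrm{Fit}(Y\mid I)\le\mathrm{Res}(Y\mid I)+\varepsilon'+Ce^{-ct}. \tag{4}$$

The numbers $t_0=O(\log(1/\gamma))$ and $\theta=\gamma^{O(1)}\le\gamma^2$ are defined under step 4 below. Choose $t\ge\max(t_0,2)$, of order $\log(1/\gamma)$, with $Ce^{-ct}\le\theta/20$. Then choose $\varepsilon=\gamma^{O(1)}$ with $\varepsilon'\le\theta/20$. Theorem 3 supplies this accuracy when the constant in Theorem 4 is large enough.

*Step 1.* If $i$ and $j$ have the same single parent, both residuals are zero, and (4) joins them. Otherwise (F3) and (3) keep them apart. Richness gives every latent at least two single-parent indicators. So the nontrivial components correspond exactly to the latents.

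*Step 2.* If $\Lambda\supseteq\mathrm{pa}(j)$, the residual is zero, and $\Lambda$ passes by (4). Otherwise it fails by (F2) and (3). The minimizer for $\Lambda=\mathrm{pa}(j)$ has true squared error at most $\mathrm{Fit}+\varepsilon'\le\gamma^2$.

*Step 3.* The quantity tested is $\mathbb E[\operatorname{Cov}(X_i,X_j\mid L)^2]$, and it is estimated within $4\varepsilon\le\varepsilon'$. It is zero on non-edges and at least $\gamma^2$ on edges.

*Step 4.* Let $i$ be the anchor of $l$. For $\Lambda'=\Lambda$ or $\Lambda\cup\{l'\}$,
$$\mathbb E[T_i^a\mid L_{\Lambda'}=y]=\frac{\int_{-r}^r F_i(z)^af(z,y)\,dz}{f(y)} .$$
This is tame for every $a$, because $0\le F_i\le1$ on the interval. By (3) and (4), the difference tested is within $\theta/5$ of
$$\delta_a=\mathbb E\Big(\int_{-r}^r F_i(z)^a\,u(z)\,dz\Big)^2,\qquad u(z)=f(z\mid L_\Lambda,L_{l'})-f(z\mid L_\Lambda).$$

Under d-separation, $u=0$ and every $\delta_a$ vanishes. Suppose instead that $l$ and $l'$ are d-connected. For each value of the conditioning variables, $u$ is a tame function of $z$ with integral zero. Approximating one factor of $u^2$ by Lemma 4, with degree $t_0$, gives
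$$\int u^2\le C_1^{t_0}\sum_{a=1}^{t_0}\Big|\int F_i^a\,u\Big|+Ce^{-ct_0}.$$
Choose $t_0=O(\log(1/\gamma))$ so that the last term is at most $\gamma^2/2$. Take expectations, and use (F5) and the Cauchy–Schwarz inequality. This gives
$$\max_{a\le t_0}\delta_a\ge\theta:=\Big(\frac{\gamma^2}{2t_0C_1^{t_0}}\Big)^2 .$$

So every query with $|\Lambda|\le q-2$ is answered according to d-separation. With such answers, on a DAG of maximum degree at most $q-2$, the PC algorithm makes no larger query and returns the Markov equivalence class. ∎

### A.5 Theorem 6

Let $\mu$ be the law of $L$ and define
$$d\pi(z)=\frac{d\mu(z)}{\prod_i(1+e^{a_iz+b_i})},\qquad \psi(y)=\log\int e^{yz}\,d\pi(z).$$
The log-probability of a response pattern is $\sum_ib_ix_i+\psi(\sum_ia_ix_i)$. For $x\in\{0,1\}^n$, the log-odds of $X_0$ given $(X_1,\dots,X_n)=x$ is therefore $\Phi(a\cdot x)$, where
$$\Phi(y)=b_0+\psi(y+a_0)-\psi(y).$$

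*An analytic map between the two models.* We have
$$\psi''(y)=\frac{\iint(z-z')^2e^{y(z+z')}\,d\pi\,d\pi}{2\iint e^{y(z+z')}\,d\pi\,d\pi}.$$
Since $|z+z'|\le2$, this gives $\psi''(y+\zeta)=\psi''(y)(1+O(|\zeta|))$ for real $y$ and complex $|\zeta|\le c$. The same then holds for $\Phi'$, which is positive on the real line, and for its counterpart $\tilde\Phi'$ in the competing model.

The distributions agree, so $\Phi(a\cdot x)=\tilde\Phi(\tilde a\cdot x)$. Thus $\Theta=\tilde\Phi^{-1}\circ\Phi$ is defined on $\mathcal I=[0,\sum_{i\ge1}a_i]$ and satisfies $\Theta(a\cdot x)=\tilde a\cdot x$.

Between consecutive partial sums of the $a_i$, both $y$ and $\Theta(y)$ move by at most $K$. So $\log\Theta'=\log\Phi'-\log(\tilde\Phi'\circ\Theta)$ varies by at most $C$ there, while $\Theta'$ has mean at most $K^2$. Hence $\Phi'(y)\le C\tilde\Phi'(\Theta(y))$ on $\mathcal I$.

The function $\tilde\Phi$ has a holomorphic inverse on the disc of radius $c\,\tilde\Phi'(\Theta(y))$ about $\Phi(y)$. By the last inequality, $\Phi$ maps a disc of constant radius about $y$ into that disc. So $\Theta$ extends holomorphically, with $|\Theta'|\le C$, to a $c$-neighborhood of $\mathcal I$.

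*Many zeros give two approximate periods.* Fix $j\ge3$, and consider the $2^{n-3}$ distinct subset sums of the $a_i$ with $i\notin\{0,1,2,j\}$. Some interval $[y_0,y_0+1/K]$, with $y_0$ one of these sums, contains $Z\ge c2^n/n$ of them. Put $\mathcal W=[y_0,y_0+a_1+a_2+a_j]\subseteq\mathcal I$.

For $i=1,2$, the function $\Theta(y+a_i)-\Theta(y)-\tilde a_i$ vanishes at these $Z$ points. It is bounded and holomorphic on a $c$-neighborhood of the interval $\{y:y,\,y+a_i\in\mathcal W\}$, which has bounded length and contains the points. Map that neighborhood to the unit disc and divide by a Blaschke product. This bounds the function by $Ce^{-cZ}$ on the $c/2$-neighborhood. Cauchy's estimate then gives
$$|\Theta'(y+a_i)-\Theta'(y)|\le\varepsilon:=Ce^{-cZ}\qquad\text{whenever } y,\ y+a_i\in\mathcal W .$$

*Two periods force a constant derivative.* For an integer $\nu\ne0$ put
$$h_\nu(y)=\int_y^{y+a_1}\Theta'(v)\,e^{-2\pi\mathrm i\nu v/a_1}\,dv .$$
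The period $a_1$ gives $h_\nu(y_0+a_2)=h_\nu(y_0)+O(\varepsilon)$. The period $a_2$ gives $h_\nu(y_0+a_2)=e^{-2\pi\mathrm i\nu a_2/a_1}h_\nu(y_0)+O(\varepsilon)$. Hence $|h_\nu(y_0)|\le C\varepsilon\nu^2/\kappa$. Integration by parts also gives $|h_\nu(y_0)|\le C/|\nu|$.

The mean of $\Theta'$ on $[y_0,y_0+a_1]$ is $\tilde a_1/a_1$. We may assume $\varepsilon\le\kappa$, since the theorem is trivial otherwise. By Parseval's identity,
$$\int_{y_0}^{y_0+a_1}\Big(\Theta'-\frac{\tilde a_1}{a_1}\Big)^2\le C\sum_{\nu\ge1}\min\Big(\frac{\varepsilon^2\nu^4}{\kappa^2},\frac1{\nu^2}\Big)\le C(\varepsilon/\kappa)^{1/3}.$$
Using the period $a_1$ again, $\int_{\mathcal W}|\Theta'-\tilde a_1/a_1|\le C(\varepsilon/\kappa)^{1/6}$. Finally, $\tilde a_i=\int_{y_0}^{y_0+a_i}\Theta'$ for $i=2$ and $i=j$. The theorem follows. ∎
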